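\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\BSC{\mathrm{BSC}}

\begin{document}
\title{Broadcasting on trees near criticality\\ from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform bit is sent down a $d$-ary tree whose edges are binary symmetric channels. Gu, Roozbehani and Polyanskiy used less-noisy channel comparison to recover the reconstruction threshold, and to bound the limiting mutual information near the threshold between two linear functions. We give a short self-contained proof of these results, with the exact slope. It rests on one identity for the posterior mean given two observations, whose remainder is a mean square. The trivial lower bound on the remainder gives reconstruction, the trivial upper bound gives non-reconstruction, and a triangle inequality shows that the remainder is negligible near criticality. No channel orders, expansions of the belief propagation map or limit laws are needed.
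\end{abstract}

\section{Introduction}
Take the infinite rooted tree in which each vertex has $d$ children, and write $L_h$ for its $h$-th level. The root holds a uniform bit $X_0$. Every other vertex $v$ holds a bit $X_v$, obtained from the bit of its parent through an independent $\BSC_\delta$, where $0\le\delta\le\frac12$. We are interested in
\begin{align*}
P_e(\delta)&=\lim_{h\to\infty}\ \min_{f}\ \PP[f(X_{L_h})\ne X_0],\\
I(\delta)&=\lim_{h\to\infty} I(X_0;X_{L_h}),
\end{align*}
with information measured in bits. \emph{Reconstruction is possible} if $I>0$, or equivalently if $P_e<\frac12$.

This happens exactly when $\delta<\delta_c=\frac12(1-d^{-1/2})$. Sufficiency is due to Kesten and Stigum~\cite{KS}, and necessity to Bleher, Ruiz and Zagrebnov~\cite{BRZ}; see~\cite{EKPS} for general trees. The two directions are usually proved by unrelated arguments. The first uses the variance of the sum of the leaves. For the second there are short proofs using $\chi^2$-information~\cite{BCMR} and, for $\delta>\delta_c$, symmetrized divergence~\cite{FK,JKLM}.

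Gu, Roozbehani and Polyanskiy~\cite[Props.~4--7]{GRP} obtained both directions by channel comparison, and showed that for $d\ge2$ and $\tau\downarrow0$,
\begin{equation}\label{eq:grp}
\frac{2d\sqrt d}{(d-1)\ln2}-o(1)\le\frac{I(\delta_c-\tau)}{\tau}\le\frac{4(d+1)\sqrt d}{d-1}+o(1).
\end{equation}
For $d=2$ they lowered the upper constant to about $14.21$. Numerical bounds led them to conjecture, for $d=2$, that the lower constant is the true one and that $\frac12-P_e$ has order $\sqrt\tau$. Yu and Polyanskiy~\cite{YP} settled both conjectures by proving a Gaussian limit theorem for the log-likelihood ratio, strengthening one in~\cite{JKLM}.

We prove the following statement, which contains the threshold, the bounds~\eqref{eq:grp}, their refinement for $d=2$, and both conjectures.

\begin{theorem}\label{thm:main}
For $(d,\delta)\ne(1,0)$, reconstruction is possible if and only if $d(1-2\delta)^2>1$. For fixed $d\ge2$ and $\tau\downarrow0$,
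\begin{align}
I(\delta_c-\tau)&=\frac{2d\sqrt d}{(d-1)\ln2}\,\tau+O(\tau^2),\label{eq:mainI}\\
P_e(\delta_c-\tau)&=\tfrac12-\Theta(\sqrt\tau).\label{eq:mainP}
\end{align}
\end{theorem}

The contribution is the proof. Its starting point is the step by which Borgs, Chayes, Mossel and Roch~\cite[Sec.~4]{BCMR} merge two subtrees. They bound a remainder term from above and conclude non-reconstruction. We use the same term twice more.
\begin{enumerate}
\item The remainder is a mean square, hence nonnegative. This gives reconstruction and the sharp lower bound on $I$, so the positive part needs no argument of its own.
\item The remainder is controlled by a fourth moment, which the triangle inequality bounds. This gives the sharp upper bound on $I$ and the exponent of $P_e$.
\end{enumerate}
The comparison lemmas, binomial expansions and special treatment of $d=2$ in~\cite{GRP} are thereby avoided, as are the limit theorems of~\cite{JKLM,YP}. No result from the literature is used beyond Bayes' rule and the inequalities of Jensen and H\"older.

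\subsection{Combining lemmas}
Put $\sigma=(-1)^{X_0}$ and
\begin{gather*}
\theta=1-2\delta,\qquad \lambda=d\theta^2,\qquad \beta=d(d-1)\theta^4,\\
M_h=\EE[\sigma\mid X_{L_h}],\qquad x_h=\EE M_h^2,\qquad q_h=\EE M_h^4 .
\end{gather*}
The Markov property gives $M_{h+1}=\EE[M_h\mid X_{L_{h+1}}]$. By Jensen's inequality, $x_h$ and $q_h$ are non-increasing. Call their limits $x$ and $q$, and note that $q\le x$.

The smallest error probability at depth $h$ is $\frac12(1-\EE|M_h|)$. The mutual information is $\EE\psi(M_h)$, where
\[
\psi(m)=1-h_b\Big(\frac{1-m}2\Big)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)\ln2}
\]
and $h_b$ is the binary entropy. The coefficients of this series are positive and sum to $\psi(1)=1$. Therefore
\begin{equation}\label{eq:dict}
0\le I-\frac{x}{2\ln2}\le q,\qquad x\le1-2P_e\le\sqrt x .
\end{equation}
In particular, reconstruction is possible if and only if $x>0$.

Call $Z$ a \emph{symmetric observation} of $\sigma$ if $(\sigma,Z)$ has the same law as $(-\sigma,\bar Z)$ for some involution $z\mapsto\bar z$. The bits on any finite set of vertices form a symmetric observation, since we may flip them all.

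\begin{lemma}\label{lem:two}
Let $Z,Z'$ be symmetric observations of $\sigma$ that are conditionally independent given $\sigma$. Let
\[
U=\EE[\sigma\mid Z],\quad V=\EE[\sigma\mid Z'],\quad W=\EE[\sigma\mid Z,Z']
\]
have second moments $u,v,w$. Then $|U|$ and $|V|$ are independent, $|W|\le|U|+|V|$, and
\begin{equation}\label{eq:id}
w=u+v-2uv+\EE[U^2V^2W^2].
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, the conditional laws of $\sigma U$ and $\sigma V$ given $\sigma$ do not depend on $\sigma$. So $\sigma U$ and $\sigma V$ are independent. Hence so are $|U|$ and $|V|$, and $\EE[UV]=\EE[\sigma U]\,\EE[\sigma V]=uv$.

By Bayes' rule, $\PP[\sigma=s\mid Z,Z']$ is proportional to $(1+sU)(1+sV)$. Thus $W=(U+V)/(1+UV)$, that is,
\begin{equation}\label{eq:bayes}
U+V-W=UVW .
\end{equation}
Square~\eqref{eq:bayes} and take expectations. Since $\EE[WU]=u$ and $\EE[WV]=v$ by the tower property, the left side becomes $(u+v+2uv)-2(u+v)+w$. This is~\eqref{eq:id}.

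Finally, if $UV\ge0$ then $|W|\le|U+V|$. If $UV<0$ then~\eqref{eq:bayes} gives $|W|\le|U+V|+|UV|\le\max\{|U|,|V|\}$.
\end{proof}

We apply the lemma to the subtrees of the root, one at a time. Fix $h$. For $1\le k\le d$, let $\sigma_k$ be the sign at the $k$-th child, and let $Z_k$ be the part of $X_{L_{h+1}}$ in the subtree of that child. The $Z_k$ are conditionally independent given $\sigma$. Set
\[
Y_k=\EE[\sigma\mid Z_k],\quad A_k=\EE[\sigma\mid Z_1,\dots,Z_k],\quad a_k=\EE A_k^2 .
\]
Since $\EE[\sigma\mid\sigma_k,Z_k]=\theta\sigma_k$, each $Y_k$ has the law of $\theta M_h$. Write $y=\theta^2x_h$ for its second moment. Then $a_1=y$ and $A_d=M_{h+1}$. For $1\le k<d$, Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:step}
a_{k+1}=a_k+y-2ya_k+r_k,\quad r_k=\EE[A_k^2Y_{k+1}^2A_{k+1}^2].
\end{equation}

\begin{lemma}\label{lem:level}
For $d\ge2$ and all $h\ge0$,
\begin{equation}\label{eq:level}
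\lambda x_h-\beta x_h^2\le x_{h+1}\le\lambda x_h-\theta^4x_h^2 .
\end{equation}
\end{lemma}
\begin{proof}
As $|A_{k+1}|\le1$ and $|A_k|$ is independent of $|Y_{k+1}|$, we have $0\le r_k\le ya_k$. The upper bound on $r_k$ gives $a_{k+1}\le a_k+y-ya_k$. Hence $a_k\le ky$ for all $k$, and keeping the term $-ya_1$ we get $a_d\le dy-y^2$. The lower bound on $r_k$ then gives $a_{k+1}\ge a_k+y-2ky^2$, so
\begin{equation}\label{eq:ak}
a_k\ge ky-k(k-1)y^2 .
\end{equation}
Now take $k=d$ and recall that $a_d=x_{h+1}$.
\end{proof}

\section{The threshold}
The two sides of~\eqref{eq:level} are the two sides of the phase transition.

\begin{proposition}\label{prop:pos}
If $\lambda>1$, then $x\ge(\lambda-1)/\beta$, so reconstruction is possible.
\end{proposition}
\begin{proof}
Here $d\ge2$ and $\theta>0$. All $x_h$ are positive, because $x_0=1$ and $x_{h+1}=a_d\ge a_1=\theta^2x_h$ by Jensen's inequality. Divide $x_h\ge x_{h+1}\ge\lambda x_h-\beta x_h^2$ by $x_h$.
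\end{proof}

\begin{proposition}\label{prop:neg}
If $\lambda\le1$ and $(d,\delta)\ne(1,0)$, then reconstruction is impossible.
\end{proposition}
\begin{proof}
If $d=1$ or $\theta=0$, then $x_h=\theta^{2h}\to0$. Otherwise let $h\to\infty$ in~\eqref{eq:level} to get
\begin{equation}\label{eq:crude}
\theta^4x^2\le(\lambda-1)x ,
\end{equation}
which forces $x=0$ when $\lambda\le1$.
\end{proof}

\begin{remark}
The argument in~\cite{GRP} also gives robust reconstruction, and so does this one. Suppose that each leaf is seen through an independent copy of a symmetric channel with $x_0>0$. Lemma~\ref{lem:level} and the bound $x_{h+1}\ge\theta^2x_h$ hold with the same proofs. Let $\lambda>1$ and $x_*=(\lambda-1)/\beta$. If $x_h\le x_*$ then $x_{h+1}\ge x_h$, and otherwise $x_{h+1}\ge\theta^2x_*$. Hence $x_h\ge\min\{x_0,\theta^2x_*\}$ for all $h$.
\end{remark}

\section{Mutual information near criticality}
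From now on $d\ge2$ is fixed, $\delta=\delta_c-\tau$ and $\tau\downarrow0$. Implied constants depend only on $d$. Since $\theta=d^{-1/2}+2\tau$,
\[
\lambda-1=4\sqrt d\,\tau+O(\tau^2),\qquad \beta=\frac{d-1}d+O(\tau).
\]
Proposition~\ref{prop:pos} and~\eqref{eq:crude} already give $x=\Theta(\tau)$. To find the constant, we show that the remainders $r_k$ are negligible.

\begin{proposition}\label{prop:info}
We have $q=O(\tau^2)$ and
\[
x=\frac{4d\sqrt d}{d-1}\,\tau+O(\tau^2).
\]
Consequently~\eqref{eq:mainI} holds.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:two} and induction, $|M_{h+1}|\le\sum_k|Y_k|$. Expand the fourth power of this sum. The $d$ pure terms each have mean $\theta^4q_h$. Every other term can be written as $|Y_iY_jY_kY_l|$ with $i\ne j$. By Cauchy--Schwarz and the independence of $|Y_i|$ and $|Y_j|$, its mean is at most
\[
\big(\EE[Y_i^2Y_j^2]\;\EE[Y_k^2Y_l^2]\big)^{1/2}\le x_h\sqrt{q_h}.
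\]
Letting $h\to\infty$ gives $q\le d\theta^4q+d^4x\sqrt q$. Since $d\theta^4\to1/d<1$, we conclude that $q=O(x^2)=O(\tau^2)$.

Next, $A_k$ is a conditional expectation of $M_{h+1}$, so $a_k\le x_h$ and $\EE A_k^4\le q_h$. Using $A_{k+1}^2\le2A_k^2+2Y_{k+1}^2$ and independence,
\[
r_k\le2y\,\EE A_k^4+2a_k\,\EE Y_{k+1}^4\le4x_hq_h .
\]
Sum~\eqref{eq:step} over $k<d$, and bound $a_k$ from below by~\eqref{eq:ak}:
\[
x_{h+1}\le\lambda x_h-\beta x_h^2+2d^3x_h^3+4d\,x_hq_h .
\]
Let $h\to\infty$ and divide by $x>0$. Together with Proposition~\ref{prop:pos}, this yields
\[
0\le\beta x-(\lambda-1)\le2d^3x^2+4dq=O(\tau^2),
\]
which is the claimed formula for $x$. Now~\eqref{eq:mainI} follows from~\eqref{eq:dict}.
\end{proof}

\begin{remark}
The slope in~\eqref{eq:mainI} equals the lower constant in~\eqref{eq:grp}, which can also be read off from~\cite{EKPS}. It is smaller than the upper constant because $2d/\ln2<4(d+1)$. For $d=2$ it is $4\sqrt2/\ln2\approx8.16$. This is below the constant $14.21$ of~\cite[Prop.~7]{GRP}, and is the value in Conjecture~1 there.
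\end{remark}

\begin{remark}
Moment expansions of this kind go back to work on the spin glass on a tree~\cite{CCST}. Sly~\cite{Sly} found the quadratic term of the recursion for Potts models, controlling the error by concentration estimates. A fourth-moment bound, and the approximation of $M_{h+1}$ by $\sum_kY_k$, are steps in the Wasserstein analysis of~\cite{JKLM}. In the proof above, the exact remainder in~\eqref{eq:id} takes the place of the concentration and Wasserstein estimates.
\end{remark}

\section{Probability of error near criticality}
\begin{proposition}\label{prop:err}
We have $1-2P_e(\delta_c-\tau)=\Theta(\sqrt\tau)$.
\end{proposition}
\begin{proof}
H\"older's inequality gives $x_h^3\le(\EE|M_h|)^2q_h$. In the limit, with~\eqref{eq:dict},
\[
x^3/q\le(1-2P_e)^2\le x .
\]
Now use $x=\Theta(\tau)$ and $q=O(\tau^2)$.
\end{proof}

This is~\eqref{eq:mainP}, which for $d=2$ is Conjecture~2 of~\cite{GRP}, and it completes the proof of Theorem~\ref{thm:main}. The limit law of~\cite{YP} says more, since it also determines the constant in~\eqref{eq:mainP}. We do not reprove that law.

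\end{document}
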